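# The Budget–Delay Trade-off for Upgrading the Nodes of a Whole Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the node based upgrading model, the delay of a link depends on how many of its endpoints have been upgraded. We study how to choose nodes within a budget so that the total delay of all links is minimized. Krumke, Marathe, Noltemeier, Ravi and Ravi left the approximability of this problem open.

We define an explicit function $\varepsilon(\alpha)$, with $\varepsilon(2)<0.02$ and $\varepsilon(\alpha)=(1+o(1))/(2e\alpha\ln\alpha)^2$. For fixed $\alpha\ge2$ and $\eta>0$, we give a randomized polynomial time algorithm that spends at most $\alpha+\eta$ times the budget and achieves at most $1+\varepsilon(\alpha)+\eta$ times the optimal delay. Under the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial time algorithm with budget factor $\alpha$ has a delay factor below $1+\varepsilon(\alpha+1/\alpha)$. Under these assumptions, the budget factor needed for delay factor $1+\gamma$ is therefore $(1+o(1))/(e\sqrt\gamma\ln(1/\gamma))$ as $\gamma\to0$.

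**Keywords:** Network Upgrading, Bicriteria Approximation, Semidefinite Programming, Small Set Expansion

## 1. Introduction and Motivation

Many network improvement problems cannot be approximated if the budget must be met exactly, but become tractable when some overspending is allowed. The main question about such a problem is how much overspending is needed for a prescribed quality.

Suppose that a carrier can afford to replace some of its routers and wants to reduce the average delay of its links. Some links become faster as soon as one end has a new router. Others improve only when both ends can run a new protocol. Links of the first kind favor spreading the upgrades over the network, as in a vertex cover. Links of the second kind favor concentrating them, as in a dense subgraph. A good plan has to serve both kinds from one budget.

Krumke et al. [10] studied this model. They showed that twice the budget suffices to match the optimal *largest* link delay. For the *total* link delay they gave no algorithm, and this is the one entry marked open in their tables of results. We give an algorithm for it and show that, under the Small Set Expansion Hypothesis, its budget factor is nearly the best possible for every delay factor.

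Sections 2 and 3 describe the model and the problem. Section 4 lists the results, and Section 5 relates them to earlier work. The algorithm is presented in Section 6 and the lower bound in Section 7. Section 8 evaluates the function that appears in both.

## 2. Preliminaries and Upgrading Model

### 2.1. Node Based Upgrading Model

We use the model of [10]. Each node $v$ of a graph $G=(V,E)$ has a cost $c(v)\ge0$. Each edge $e$ has delays $d(e)\ge d_m(e)\ge d_l(e)\ge0$, which apply when zero, one or two of its endpoints are upgraded. After a set $S$ is upgraded, the delay of $e=(u,v)$ is thus

$$d_l(e)+\big(d(e)-d_m(e)\big)\,\mathbf 1[u\notin S\text{ and }v\notin S]+\big(d_m(e)-d_l(e)\big)\,\mathbf 1[u\notin S\text{ or }v\notin S].\tag{1}$$

We write $\mathrm{delay}(S)$ for the sum of (1) over all edges and $c(S)$ for the total cost of $S$. Sets are identified with their indicator vectors.

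### 2.2. Gaussian Quadrant Probabilities

Let $g,g'$ be standard normal variables, jointly Gaussian with correlation $\rho$. Denote the density of $g$ by $\phi$ and the joint density by $\phi_\rho$. Define $t(p)\in[-\infty,\infty]$ by $\Pr[g\ge t(p)]=p$, and put

$$\Gamma_\rho(p,q):=\Pr[g\ge t(p),\ g'\ge t(q)].$$

We need three standard facts.

**(G1)** $\Gamma_\rho(p,q)$ is nondecreasing and 1-Lipschitz in each of $p$ and $q$. We have $\Gamma_0(p,q)=pq$ and $\partial_\rho\Gamma_\rho(p,q)=\phi_\rho(t(p),t(q))\ge0$.

**(G2)** $|\Gamma_\rho(p,q)-pq|\le|\rho|\sqrt{p(1-p)q(1-q)}$. This is Gebelein's inequality [6].

**(G3)** For $0<\rho<1$, the function $\Gamma_\rho$ is smooth on $(0,1)^2$ and its first derivatives are positive. With $t=t(p)$ and $s=t(q)$,

$$\partial_{pp}\Gamma_\rho=-\frac{\rho\,\phi_\rho(t,s)}{\phi(t)^2},\qquad \partial_{pq}\Gamma_\rho=\frac{\phi_\rho(t,s)}{\phi(t)\phi(s)},\qquad \partial_{qq}\Gamma_\rho=-\frac{\rho\,\phi_\rho(t,s)}{\phi(s)^2}.$$

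These formulas follow by differentiating $\partial_p\Gamma_\rho=\Pr[g'\ge s\mid g=t]$.

### 2.3. The Complexity Assumption

Let $H$ be a regular graph on $N$ vertices, possibly with edge weights. We also write $H$ for its random walk operator. Inner products refer to the uniform distribution on the vertices.

**Assumption 1.** [Small Set Expansion Hypothesis [16]] For every $\zeta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish the following cases.

* *Yes:* some set $T$ of $\delta N$ vertices satisfies $\langle\mathbf 1_T,H\mathbf 1_T\rangle\ge(1-\zeta)\delta$.
* *No:* every set $T$ of $\delta N$ vertices satisfies $\langle\mathbf 1_T,H\mathbf 1_T\rangle\le\zeta\delta$.

Since we allow randomized algorithms, we include $\mathsf{NP}\not\subseteq\mathsf{BPP}$ in Assumption 1. The assumption is used only for lower bounds.

## 3. Problem Formulation and Notion of Approximation

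**Definition 1.** [Total Delay Upgrading Problem] An instance of (Node-Upgrade, Total-Weight, Graph) consists of a network as in Section 2.1, a budget $B$ and a delay bound $D$. It is *feasible* if some set $S$ has $c(S)\le B$ and $\mathrm{delay}(S)\le D$.

**Definition 2.** [Bicriteria Approximation Algorithm] An $(\alpha,\beta)$-*approximation algorithm* runs in randomized polynomial time. On a feasible instance it returns, with probability at least $2/3$, a set $S$ with $c(S)\le\alpha B$ and $\mathrm{delay}(S)\le\beta D$.

In [10], one criterion is bounded and the other is minimized. After the data are scaled to integers, binary search on $B$ or on $D$ shows that the formulations are equivalent.

**Definition 3.** [Trade-off Function] Let $\alpha\ge2$. A triple $(x,y,z)$ is *admissible for* $\alpha$ if $0<x\le y<1/\alpha^2$ and $xy\le z\le x$. Its *correlation* is

$$\rho:=\frac{z-xy}{\sqrt{x(1-x)y(1-y)}}.\tag{2}$$

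Taking the supremum over admissible triples, we define

$$\varepsilon(\alpha):=\sup\ \frac{z-\Gamma_\rho(\alpha x,\alpha y)}{1-z}.\tag{3}$$

One should think of $x$ and $y$ as the probabilities that the two endpoints of an edge are upgraded, and of $z$ as the probability that both are. Letting $x\to0$ shows that $\varepsilon(\alpha)\ge0$, and $z<1/4$ gives $\varepsilon(\alpha)\le1/3$.

## 4. Summary of Results

*Table 1.* Results for (Node-Upgrade, Total-Weight, Graph). The hardness results use Assumption 1. The numbers $\alpha$ and $\eta>0$ are fixed.

| Range | Hardness Result | Performance Guarantee |
|---|---|---|
| $\alpha<2$ | No $(\alpha,\beta)$ for any $\beta$ (follows from [9, 10]) | — |
| $\alpha\ge2$ | No $(\alpha,\beta)$ for $\beta<1+\varepsilon(\alpha+1/\alpha)$ | $(\alpha+\eta,\ 1+\varepsilon(\alpha)+\eta)$ |

1. The algorithm (Theorem 1) allows arbitrary costs, delays and budgets. In particular, there is a $(2+\eta,1.02)$-approximation algorithm for every fixed $\eta>0$.
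2. The lower bound (Theorem 2) holds even for bipartite graphs in which an edge improves only if both endpoints are upgraded.
3. We have $\varepsilon(\alpha)=(1+o(1))/(2e\alpha\ln\alpha)^2$ as $\alpha\to\infty$ (Theorem 3). For comparison, rounding the natural linear program at the threshold $1/\alpha$ gives an excess delay of $2/(\alpha-2)$.
4. Fix any delay factor above 1, and let $\alpha^*$ be the infimum of the budget factors with which it can be achieved. Under Assumption 1, our algorithm achieves it with any budget factor above $\alpha^*+1/\alpha^*$ (Corollary 1).

We do not close the additive gap of $1/\alpha^*$, and we do not treat a budget factor of exactly 2.

## 5. Comparison with Related Work

Node upgrading problems were introduced by Paik and Sahni [15]. The model with three delays per edge is studied in [10] and, for minimum spanning trees, in [11].

Two special cases of our problem are well known. If $d_m=d_l$, it is partial vertex cover, which has a $(2,1)$-approximation [3]. If $d=d_m$, it asks for a subgraph of bounded cost that misses as little edge weight as possible. This is the densest subgraph problem with the complementary objective. Gandhi and Kortsarz [5] study that objective with an exact budget.

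The closest results are due to Ghoshal and Lee [7]. Under the Small Set Expansion Hypothesis, they show that the best ratio for the densest subgraph on $\mu n$ nodes is $\Theta(\mu\log(1/\mu))$. The logarithm in our bounds has the same source, namely Gaussian correlations of inverse logarithmic size. Their bounds leave constant factors undetermined, and their general lifting theorem [8] loses logarithmic factors. To locate the budget factor within $1/\alpha$, we need a reduction that loses almost nothing.

Our algorithm uses the conditioning method of Barak, Raghavendra and Steurer [2] and the Gaussian threshold rounding of Raghavendra and Tan [18]. Rescaling the marginals before rounding appears in [1]. Conditioning controls the cost only up to a small fraction of $c(V)$, which may be far larger than $B$. We deal with this by a truncation step.

Our reduction builds on the product constructions of Raghavendra and Steurer [16] and of Raghavendra, Steurer and Tulsiani [17]. The idea of masking most coordinates comes from [17]. Such reductions are usually analyzed through long codes and an invariance principle such as that of [12]. We use multisets of vertices directly as nodes, and we apply the induction of De, Mossel and Neeman [4], which rests on the Hessian computation of Mossel and Neeman [13]. The error in that induction is a sum of third moments. The main new step is to bound this sum directly from symmetry and small set expansion.

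## 6. Approximation Algorithm for Upgrading the Whole Graph

### 6.1. Algorithm Outline

We introduce a variable $X_v\in\{0,1\}$ for each node and fix an integer $L$. A solution of our relaxation gives a joint distribution for every set of at most $L+2$ variables, and these distributions must agree on common variables. We write $\Pr^*$, $\mathbb E^*$ and $\mathrm{Cov}^*$ for quantities computed from them.

We require $\mathbb E^*[\mathrm{delay}(X)]\le D$. For every event $\mathcal E$ that fixes the values of at most $L$ variables, we also require that

* the matrix $\big(\mathbb E^*[\mathbf 1_{\mathcal E}X_uX_v]\big)_{u,v\in V\cup\{0\}}$ is positive semidefinite, where $X_0:=1$, and
* $\sum_v c(v)\,\mathbb E^*[\mathbf 1_{\mathcal E}X_v]\le B\Pr^*[\mathcal E]$.

This semidefinite program has a solution whenever the instance is feasible. After conditioning on any such event of positive probability, the covariance matrix is still positive semidefinite and the expected cost is still at most $B$.

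> **ALGORITHM TOTAL-DELAY UPGRADING**
>
> *Input:* An instance, and constants $\alpha\ge2$ and $0<\eta\le1$.
>
> 1. Set $\tau:=\eta^3/100$ and $L:=\lceil\alpha^2/\tau^{10}\rceil$. Solve the relaxation.
> 2. Let $V_0:=\{v:\Pr^*[X_v=1]<\tau^2\}$, $V_1:=\{v:\Pr^*[X_v=1]>1-\tau\}$ and $M:=V\setminus(V_0\cup V_1)$. Define $X'_v$ to be $0$ on $V_0$, $1$ on $V_1$, and $X_v$ on $M$.
> 3. Choose $\ell\in\{0,\dots,L-1\}$ uniformly. Draw $\ell$ nodes of $M$ independently, with probabilities proportional to cost. Sample their values from $\Pr^*$, and let $\mathcal E$ be the event that they take these values. (If $c(M)=0$, take $\ell=0$.)
> 4. Set $x_v:=\Pr^*[X'_v=1\mid\mathcal E]$ and $p_v:=\min\{1,\alpha x_v\}$.
> 5. Sample jointly Gaussian standard normal variables $g_v$ whose correlations are those of the $X'_v$ given $\mathcal E$. If $x_v\in\{0,1\}$, take $g_v$ independent of the others.
> 6. Return $S:=\{v:g_v\ge t(p_v)\}$.

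*Figure 1.* One trial of the approximation algorithm.

**THEOREM 1** *For fixed $\alpha\ge2$ and $0<\eta\le1$, repeating* ALGORITHM TOTAL-DELAY UPGRADING *$\lceil10/\eta\rceil$ times gives an $(\alpha+\eta,\ 1+\varepsilon(\alpha)+\eta)$-approximation algorithm for* (Node-Upgrade, Total-Weight, Graph).

The proof uses three lemmas. Throughout this section we assume that the instance is feasible and write $\varepsilon=\varepsilon(\alpha)$. Given $\mathcal E$, node $v$ is upgraded with probability $p_v$, and

$$p_v(1-p_v)\le\alpha\,x_v(1-x_v).\tag{4}$$

### 6.2. The Total Delay

**LEMMA 1** $\mathbb E^*[\mathrm{delay}(X')]\le(1+4\tau)D$.

**Proof:** We show that passing from $X$ to $X'$ increases the probability of each event in (1) by a factor of at most $1+4\tau$. This is clear if neither endpoint lies in $V_0$, so let $u\in V_0$.

The second event already had probability at least $1-\tau^2$. The first event becomes impossible if $v\in V_1$. Otherwise it had probability at least $\tau-\tau^2\ge\tau/2$, and this increases by at most $2\tau^2$. □

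**LEMMA 2** $\mathbb E[\mathrm{delay}(S)]\le(1+\varepsilon)(1+4\tau)D$.

**Proof:** Fix $\mathcal E$ and an edge $(u,v)$ with $x:=x_u\le y:=x_v$. Since $\alpha\ge2$, the probability that neither endpoint is upgraded is at most

$$1-p_v\le\max\{0,1-x-y\}\le\Pr{}^*[X'_u=X'_v=0\mid\mathcal E].$$

Let $z:=\Pr^*[X'_u=X'_v=1\mid\mathcal E]$, and let $P$ be the probability that both endpoints are upgraded. We claim that $1-P\le(1+\varepsilon)(1-z)$.

If $x=0$ or $p_v=1$, then $P=p_u\ge x\ge z$. Otherwise $P=\Gamma_\rho(\alpha x,\alpha y)$ with $\rho$ given by (2), and there are three cases.

* If $\rho<0$, then (G2) and (4) give $P\ge\alpha^2xy-\alpha(xy-z)\ge z$.
* If $\rho\ge0$ and $y\ge1/\alpha^2$, then (G1) gives $P\ge\alpha^2xy\ge x\ge z$.
* In the remaining case $(x,y,z)$ is admissible, so $z-P\le\varepsilon(1-z)$.

This proves the claim. By (1), the expected delay given $\mathcal E$ is at most $(1+\varepsilon)\,\mathbb E^*[\mathrm{delay}(X')\mid\mathcal E]$. Now average over $\mathcal E$ and apply Lemma 1. □

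### 6.3. Bounding the Cost of the Upgrade

**LEMMA 3** $\Pr[c(S)>(\alpha+\eta)B]\le8\tau/\eta^2$.

**Proof:** The budget constraint gives $c(M)\le B/\tau^2$ and $c(V_1)\le2B$. If $B=0$, it follows that $c(S)=0$. So let $B>0$.

Put $Z:=\sum_{v\in V_1}c(v)\Pr^*[X_v=0\mid\mathcal E]$. By the conditional budget constraint,

$$\mathbb E[c(S)\mid\mathcal E]\le c(V_1)+\alpha\sum_{v\in M}c(v)x_v\le Z+\alpha B.$$

Since $\mathbb E[Z]\le\tau c(V_1)\le2\tau B$, Markov's inequality gives $\Pr[Z>\eta B/2]\le4\tau/\eta$.

Next, (G2) and (4) imply

$$\mathrm{Var}(c(S)\mid\mathcal E)\le\alpha\sum_{u,v\in M}c(u)c(v)\,|\mathrm{Cov}^*(X_u,X_v\mid\mathcal E)|.\tag{5}$$

This is zero if $c(M)=0$. Otherwise we argue as in [2, 18]. Draw $u$ and $v$ independently from $M$, with probabilities proportional to cost. Let $\Psi_\ell\in[0,1/4]$ be the expected conditional variance of $X_u$ when Step 3 conditions on $\ell$ nodes.

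Conditioning further on the 0/1 variable $X_v$ lowers the expected variance of $X_u$ by their squared covariance divided by the variance of $X_v$. That variance is at most $1/4$. Hence, for each $\ell<L$,

$$\Psi_\ell-\Psi_{\ell+1}\ge4\,\mathbb E\big[\mathrm{Cov}^*(X_u,X_v\mid\mathcal E)^2\ \big|\ \ell\,\big].$$

Averaging over $\ell$ and using the Cauchy–Schwarz inequality, we get $\mathbb E\,|\mathrm{Cov}^*(X_u,X_v\mid\mathcal E)|\le1/(4\sqrt L)$. The expectation of (5) is therefore at most $\alpha\,c(M)^2/(4\sqrt L)\le\tau B^2$.

By Chebyshev's inequality, $c(S)$ exceeds its conditional mean by more than $\eta B/2$ with probability at most $4\tau/\eta^2$. Adding the two failure probabilities proves the lemma. □

### 6.4. Performance Guarantee and Running Time

We can now prove Theorem 1. By Lemma 2 and Markov's inequality, a trial has delay at most $(1+\varepsilon+\eta)D$ with probability at least

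$$1-\frac{(1+\varepsilon)(1+4\tau)}{1+\varepsilon+\eta}\ge\frac{\eta-8\tau}{3}\ge0.3\,\eta.$$

By Lemma 3, its cost is too large with probability at most $0.08\,\eta$. A trial thus meets both bounds with probability at least $\eta/5$, and we can check whether it does. All $\lceil10/\eta\rceil$ trials fail with probability at most $e^{-2}<1/3$.

The relaxation has $|V|^{O(L)}$ variables and constraints, so the running time is polynomial for fixed $\alpha$ and $\eta$.¹ □

## 7. Hardness of Approximation

The first row of Table 1 follows from known results. As observed in [10], the problem contains vertex cover: take $d=1$, $d_m=d_l=0$ and $D=0$. Vertex cover has no constant ratio below 2 under the Unique Games Conjecture [9]. That conjecture follows from Assumption 1 [16], and an unconditional proof of it has recently been announced [14].

The rest of this section concerns $\alpha\ge2$.

**THEOREM 2** *Let $\alpha\ge2$ and $1\le\beta<1+\varepsilon(\alpha+1/\alpha)$. Under Assumption 1, there is no $(\alpha,\beta)$-approximation algorithm for* (Node-Upgrade, Total-Weight, Graph). *This holds even for bipartite graphs with $d=d_m$ and $d_l=0$.*

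### 7.1. Choice of Parameters

Write $\lambda(u):=-\ln(1-u)$. A Poisson variable with mean $\lambda(u)$ is positive with probability $u$. The following lemma turns a bad triple for the algorithm into parameters for Poisson variables. It is the only place where we lose the additive $1/\alpha$.

**LEMMA 4** *Let $\alpha$ and $\beta$ be as in Theorem 2. There are $0<x\le y<1/\alpha$ and $0<\rho<1$ such that the numbers*

$$\lambda_1:=\lambda(x),\quad\lambda_2:=\lambda(y),\quad\lambda_0:=\rho\sqrt{\lambda_1\lambda_2},\quad z:=xy+(1-x)(1-y)(e^{\lambda_0}-1)$$

*satisfy $\lambda_0\le\lambda_1$ and $\beta(1-z)<1-\Gamma_\rho(\alpha x,\alpha y)$.*

**Proof:** Let $\theta:=1+1/\alpha^2\le5/4$, so that $\theta\alpha=\alpha+1/\alpha$. By (3), there is a triple $(x_0,y_0,z_0)$, admissible for $\theta\alpha$, whose correlation $\rho$ satisfies

$$\beta(1-z_0)<1-\Gamma_\rho(\theta\alpha x_0,\theta\alpha y_0).$$

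In particular, $\Gamma_\rho(\theta\alpha x_0,\theta\alpha y_0)<z_0$, which excludes $\rho=0$ and $\rho=1$. Put $x:=\theta x_0$ and $y:=\theta y_0$. It remains to prove that $z\ge z_0$ and $\lambda_0\le\lambda_1$.

Let $0<u<1/(\theta\alpha)^2=(\theta-1)/\theta^2$. From $\lambda(w)\ge w+w^2/2$ we obtain

$$(1-\theta u)^2\lambda(\theta u)\ge\theta u\,(1-\tfrac32\theta u)\ge u(1-u).$$

The last step is equivalent to $u(\tfrac32\theta^2-1)\le\theta-1$, which holds because $\theta^2\le2$. Apply this with $u=x_0$ and $u=y_0$, and use $e^{\lambda_0}-1\ge\lambda_0$. This gives

$$z\ge x_0y_0+\rho\sqrt{x_0(1-x_0)y_0(1-y_0)}=z_0.$$

For the second claim, let $h(w):=\lambda(w)/w=\sum_{j\ge0}w^j/(j+1)$. Then

$$(1-w)h'(w)=\sum_{j\ge0}\frac{w^j}{(j+1)(j+2)}\le\frac{h(w)}2.$$

The logarithmic derivative of $(1-u)h(\theta u)$ is thus at most $\frac{\theta}{2(1-\theta u)}-\frac1{1-u}$. This is nonpositive because $\theta(1+u)\le2$. So $(1-u)\lambda(\theta u)/u$ is nonincreasing. Together with $z_0\le x_0$, this yields

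$$\rho^2\le\frac{x_0(1-y_0)}{y_0(1-x_0)}\le\frac{\lambda_1}{\lambda_2},$$

that is, $\lambda_0\le\lambda_1$. □

Fix these parameters, and let $(c_1,c_2)$ be the gradient of $\Gamma_\rho$ at $(\alpha x,\alpha y)$. Both entries are positive. We use them as prices for the two sides of a bipartite graph, so that nothing is gained by moving money from one side to the other.

**LEMMA 5** *If $p,q\in[0,1]$ and $c_1p+c_2q\le\alpha(c_1x+c_2y)$, then $\Gamma_\rho(p,q)\le\Gamma_\rho(\alpha x,\alpha y)$.*

**Proof:** By monotonicity we may assume that the hypothesis holds with equality. The signs in (G3) show that $\Gamma_\rho$ is concave along every line of negative slope. Along this particular line, its derivative vanishes at $(\alpha x,\alpha y)$. □

### 7.2. The Construction

We choose a small $\xi>0$ and then a small $\zeta>0$. Assumption 1 supplies $\delta$, and finally we choose a large integer $R$. In this section, $o(1)$ denotes a quantity that can be made arbitrarily small by these choices, in this order, uniformly over all input graphs and upgrading sets.

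Put $\pi_j:=\lambda_j/(\delta R)$ for $j=0,1,2$, and $R':=\lfloor(1-\xi)R\rfloor$. Then $\pi_0\le\pi_1\le\pi_2$ and $\pi_0=\rho\sqrt{\pi_1\pi_2}$. For large $R$ we also have $\pi_2\le1/4$ and $\pi_1\pi_2\le\pi_0$.

Let $H$ be the input graph. Our alphabet consists of the vertices of $H$ and a blank symbol $*$. With $v$ a uniformly random vertex, a *coupled pair* of letters takes the following values.

| Value | $(v,v)$ | $(v,*)$ | $(*,v)$ | $(*,*)$ |
|---|---|---|---|---|
| Probability | $\pi_0$ | $\pi_1-\pi_0$ | $\pi_2-\pi_0$ | $1-\pi_1-\pi_2+\pi_0$ |

We generate two random words $a,a'$ of length $R$ as follows.

1. For $i\le R'$, draw independent coupled pairs $(b_i,b'_i)$.
2. For $i>R'$, draw all $b_i$ and $b'_i$ independently, from the first and second marginal of a coupled pair, respectively.
3. Obtain $a$ from $b$ and $a'$ from $b'$ by moving every nonblank letter one independent random step in $H$.

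The *content* of a word is the multiset of its nonblank letters. The network $G$ has a left node and a right node for every multiset of at most $R$ vertices of $H$.

* A left node costs $c_1$ times the probability that it is the content of $a$.
* A right node costs $c_2$ times the probability that it is the content of $a'$.
* The edge between a left and a right node has $d_l=0$. Its delays $d=d_m$ equal the probability that these nodes are the contents of $a$ and $a'$.

The network has at most $2(N+1)^R$ nodes and can be built in polynomial time.²

An upgrading set $S$ corresponds to two 0/1 functions $f,f'$ on words, each invariant under permuting the positions. In these terms,

$$c(S)=c_1\mathbb E f(a)+c_2\mathbb E f'(a'),\qquad \mathrm{delay}(S)=1-\mathbb E[f(a)f'(a')].\tag{6}$$

### 7.3. The Case of a Non-Expanding Set

**LEMMA 6** *In the Yes case, some upgrading set has cost at most $c_1x+c_2y+o(1)$ and delay at most $1-z+o(1)$.*

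**Proof:** Upgrade every multiset that meets the set $T$ of Assumption 1. The word $a$ meets $T$ with probability $1-(1-\lambda_1/R)^R=x+o(1)$. Likewise, $a'$ meets $T$ with probability $y+o(1)$. This bounds the cost.

For $i\le R'$, the Cauchy–Schwarz inequality gives

$$\Pr[a_i\in T,\ a'_i\in T]=\pi_0\langle H\mathbf 1_T,H\mathbf 1_T\rangle\ge\pi_0\langle\mathbf 1_T,H\mathbf 1_T\rangle^2/\delta\ge(1-\zeta)^2\lambda_0/R.$$

Hence neither word meets $T$ with probability at least

$$\Big(1-\frac{\lambda_1+\lambda_2-(1-\zeta)^2\lambda_0}{R}\Big)^{R'}\Big(1-\frac{\lambda_1+\lambda_2}{R}\Big)^{R-R'}=(1-x)(1-y)e^{\lambda_0}-o(1).$$

By inclusion and exclusion, both words meet $T$ with probability at least $x+y-1+(1-x)(1-y)e^{\lambda_0}-o(1)=z-o(1)$. □

### 7.4. The Case of a Small Set Expander

We first show that one step of the random walk flattens every bounded function of small norm. The symbol $\mathbb E_v$ denotes the average over the vertices of $H$.

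**LEMMA 7** *Assume the No case, and let $m\ge1$. If $\psi:V(H)\to[-1,1]$ satisfies $\mathbb E_v\,\psi^2\le m\delta$, then $\mathbb E_v|H\psi|^3\le\delta\sqrt{6\zeta m^3}$.*

**Proof:** We may assume that $k:=\delta N\ge2$. Every vertex set $T$ satisfies

$$\langle\mathbf 1_T,H\mathbf 1_T\rangle\le\zeta\delta\Big(1+\frac{|T|(|T|-1)}{k(k-1)}\Big).$$

For $|T|\le k$, this follows by enlarging $T$. For $|T|>k$, it follows by averaging over the $k$-element subsets of $T$.

Let $\chi:V(H)\to[0,1]$ have mean at most $\delta$. Put each $v$ into $T$ independently with probability $\chi(v)$. Then $\mathbb E[|T|(|T|-1)]\le k^2$, and so

$$\langle\chi,H\chi\rangle\le\mathbb E\langle\mathbf 1_T,H\mathbf 1_T\rangle\le3\zeta\delta.\tag{7}$$

Now let $h:=H(\psi^2)$, and apply (7) to $\chi:=(\psi^2+h)/(2m)$. All terms in the expansion of $\langle\chi,H\chi\rangle$ are nonnegative, and the two cross terms add up to $\mathbb E_v h^2/(2m^2)$. Hence $\mathbb E_vh^2\le6m^2\zeta\delta$.

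Finally, $(H\psi)^2\le h$ pointwise, and therefore

$$\mathbb E_v|H\psi|^3\le\mathbb E_vh^{3/2}\le\sqrt{\mathbb E_vh\cdot\mathbb E_vh^2}\le\delta\sqrt{6\zeta m^3}.\qquad\square$$

**LEMMA 8** *In the No case, all permutation invariant 0/1 functions $f,f'$ satisfy*

$$\mathbb E[f(a)f'(a')]\le\Gamma_\rho\big(\mathbb Ef(a),\mathbb Ef'(a')\big)+o(1).$$

**Proof:** Replace $f$ by $\xi+(1-2\xi)f$, and do the same with $f'$. Each side of the claim changes by at most $2\xi$, and both functions now take values in $[\xi,1-\xi]$.

*Step 1: One position.* We claim that for a coupled pair $(b_i,b'_i)$ and any real functions $F,F'$ on the alphabet,

$$\mathrm{Cov}\big(F(b_i),F'(b'_i)\big)\le\rho\sqrt{\mathrm{Var}\,F(b_i)\ \mathrm{Var}\,F'(b'_i)}.\tag{8}$$

Write $F=F_0+F_1$, where $F_1$ is constant on $V(H)$, while $F_0$ vanishes at $*$ and has mean zero on $V(H)$. Decompose $F'$ in the same way. Parts with different subscripts are uncorrelated. By the Cauchy–Schwarz inequality, it suffices to check (8) for each subscript separately.

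For subscript 0, the covariance is $\pi_0\langle F_0,F'_0\rangle$, and the variances are $\pi_1\|F_0\|^2$ and $\pi_2\|F'_0\|^2$. So (8) holds.

The parts with subscript 1 are affine functions of the indicators of $b_i\ne*$ and $b'_i\ne*$. The covariance of these indicators satisfies

$$0\le\pi_0-\pi_1\pi_2\le\pi_0(1-\pi_2)\le\rho\sqrt{\pi_1(1-\pi_1)\pi_2(1-\pi_2)}.$$

So (8) holds here as well.

*Step 2: Induction over the positions.* For $0\le i\le R'$, let

$$Y_i:=\mathbb E[f(a)\mid b_1,\dots,b_i],\qquad Y'_i:=\mathbb E[f'(a')\mid b'_1,\dots,b'_i].$$

Put $U_i:=Y_i-Y_{i-1}$ and $U'_i:=Y'_i-Y'_{i-1}$. Condition on the first $i-1$ pairs. Then $U_i$ and $U'_i$ are functions of $b_i$ and of $b'_i$, respectively, and both have mean zero. Let $\sigma,\sigma'$ be their standard deviations.

Expand $\Gamma_\rho$ around $(Y_{i-1},Y'_{i-1})$, and write $t=t(Y_{i-1})$ and $s=t(Y'_{i-1})$. The linear term has mean zero. By (G3) and (8), the mean of the quadratic term is at most

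$$-\frac{\rho\,\phi_\rho(t,s)}{2}\Big(\frac{\sigma}{\phi(t)}-\frac{\sigma'}{\phi(s)}\Big)^2\le0.$$

The remainder is at most $C(|U_i|^3+|U'_i|^3)$. Here $C$ depends only on $\rho$ and $\xi$, because $\Gamma_\rho$ is smooth on $[\xi,1-\xi]^2$.

Given the first $R'$ pairs, the words $a$ and $a'$ are independent. Using $pq\le\Gamma_\rho(p,q)$ and summing over $i$, we obtain

$$\mathbb E[f(a)f'(a')]=\mathbb E[Y_{R'}Y'_{R'}]\le\mathbb E\,\Gamma_\rho(Y_{R'},Y'_{R'})\le\Gamma_\rho(Y_0,Y'_0)+C\sum_{i\le R'}\mathbb E\big[|U_i|^3+|U'_i|^3\big].\tag{9}$$

*Step 3: The third moments.* Fix $i\le R'$ and the letters $b_1,\dots,b_{i-1}$. Average $f$ over $a_1,\dots,a_{i-1}$, and call the result $\bar f(a_i,\dots,a_R)$. This is a symmetric function of at least $\xi R$ independent, identically distributed letters. For a letter $v$, define

$$\psi(v):=\mathbb E[\bar f\mid a_i=v]-\mathbb E\bar f.$$

By symmetry, every position $j\ge i$ gives the same function $\psi$. Thus $\sum_{j\ge i}\psi(a_j)$ is the orthogonal projection of $\bar f-\mathbb E\bar f$ onto the sums of functions of a single letter. Its variance is at most $\mathrm{Var}\,\bar f\le1$, so $\mathbb E\,\psi(a_i)^2\le1/(\xi R)$. It follows that

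$$\psi(*)^2\le\frac2{\xi R},\qquad\mathbb E_v\,\psi^2\le\frac1{\pi_1\xi R}\le m\delta,\qquad\text{where } m:=\max\Big\{1,\frac1{\xi\lambda_1}\Big\}.$$

These bounds hold for every choice of $b_1,\dots,b_{i-1}$.

The increment $U_i$ equals $\psi(*)$ if $b_i=*$, and $(H\psi)(b_i)$ otherwise. Lemma 7 therefore gives

$$\sum_{i\le R'}\mathbb E|U_i|^3\le R\Big(\frac2{\xi R}\Big)^{3/2}+R\pi_1\delta\sqrt{6\zeta m^3}=\frac{(2/\xi)^{3/2}}{\sqrt R}+\lambda_1\sqrt{6\zeta m^3}.$$

The same bound holds for the $U'_i$, with the factor $\lambda_1$ replaced by $\lambda_2$. Since $C$ and $m$ are fixed before $\zeta$ and $R$ are chosen, the error term in (9) is $o(1)$. □

### 7.5. Completing the Reduction

We now prove Theorem 2. Let $\kappa>0$ be small, and choose the constants so that all error terms in Lemmas 6 and 8 are at most $\kappa$. Set $B:=c_1x+c_2y+\kappa$ and $D:=1-z+\kappa$.

In the Yes case the instance is feasible, by Lemma 6.

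In the No case, consider a set $S$ of cost at most $\alpha B$. Lowering $\mathbb Ef$ and $\mathbb Ef'$ by a total of at most $\alpha\kappa/\min\{c_1,c_2\}$ gives a point to which Lemma 5 applies. By (6), Lemma 8 and the Lipschitz property in (G1),

$$\mathrm{delay}(S)\ge1-\Gamma_\rho(\alpha x,\alpha y)-O(\kappa).$$

By Lemma 4, this exceeds $\beta D$ when $\kappa$ is small enough. An $(\alpha,\beta)$-approximation algorithm would therefore distinguish the two cases. □

## 8. Evaluating the Trade-off

**THEOREM 3** *The function $\varepsilon$ has the following properties.*

*(i) $\varepsilon(\alpha)=(1+o(1))/(2e\alpha\ln\alpha)^2$ as $\alpha\to\infty$.*

*(ii) It is positive and strictly decreasing on $[2,\infty)$.*

*(iii) $\varepsilon(2)<0.02$.*

Put $K_\rho(p,q):=\Gamma_\rho(p,q)/(pq)$. For $\rho\ge0$, the probability $\Pr[g'\ge s\mid g]$ is nondecreasing in $g$. Hence $K_\rho$ is nonincreasing in $p$, and by symmetry also in $q$.

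**LEMMA 9** *If $0\le\rho\le1/2$ and $t:=t(p)\in(0,\infty)$, then*

$$\exp\Big(\frac{\rho t^2}{1+\rho}-\frac1{t^2}\Big)\le K_\rho(p,p)\le\frac{e^{\rho t^2}}{(1-\rho)^3}.$$

**Proof:** Let $g_1,g_2$ be independent standard normal variables, each conditioned to be at least $t$. Then

$$K_\rho(p,p)=\mathbb E\,\frac{\phi_\rho(g_1,g_2)}{\phi(g_1)\phi(g_2)}=\frac1{\sqrt{1-\rho^2}}\ \mathbb E\exp\Big(\frac{\rho g_1g_2}{1+\rho}-\frac{\rho^2(g_1-g_2)^2}{2(1-\rho^2)}\Big).$$

The function $e^{r^2/2}\Pr[g\ge r]$ is decreasing in $r$. So $W_j:=(g_j^2-t^2)/2$ is stochastically dominated by an exponential variable of mean 1.

The upper bound follows from $g_1g_2\le t^2+W_1+W_2$ and $\mathbb Ee^{\rho W_j}\le1/(1-\rho)$. For the lower bound, note that $0\le g_j-t\le W_j/t$, and hence $\mathbb E(g_1-g_2)^2\le4/t^2$. Now apply Jensen's inequality. □

**Proof of Theorem 3:** (i) We use the standard estimate $t(p)^2=(2+o(1))\ln(1/p)$ as $p\to0$.

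For the lower bound, take $\rho:=1/\ln\alpha$ and $x=y:=\rho/(2e^2\alpha^2)$. Then $z=x^2+\rho x(1-x)\ge\rho x$ and $\rho\,t(\alpha x)^2\to2$. By Lemma 9,

$$\Gamma_\rho(\alpha x,\alpha x)\le(1+o(1))\,e^2\alpha^2x^2=(1+o(1))\,\rho x/2.$$

Hence $\varepsilon(\alpha)\ge(1-o(1))\rho x/2=(1-o(1))/(2e\alpha\ln\alpha)^2$.

For the upper bound, take any admissible triple, and put $w:=\sqrt{xy}$ and $K:=K_\rho(1/\alpha,1/\alpha)\ge1$. Since $\alpha x$ and $\alpha y$ are below $1/\alpha$,

$$z-\Gamma_\rho(\alpha x,\alpha y)\le w^2+\rho w-\alpha^2Kw^2\le\rho w-(\alpha^2-1)Kw^2\le\frac{\rho^2}{4(\alpha^2-1)K}.$$

Let $t:=t(1/\alpha)$. If $\rho\le1/t$, then Lemma 9 gives

$$\frac{\rho^2}{K}\le e^{1/t^2}\rho^2\exp\Big(-\frac{\rho t^2}{1+1/t}\Big)\le\frac{4+o(1)}{e^2t^4}=\frac{1+o(1)}{(e\ln\alpha)^2}.$$

If $\rho>1/t$, then monotonicity in $\rho$ gives $\rho^2/K\le e^{1-t/2}$, which is smaller still for large $\alpha$. Since $1-z\ge1-1/\alpha^2$, part (i) follows.

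(ii) The function is nonincreasing by its definition, so it is positive by (i). The ratio in (3) is at most $x/(1-x)$, and it is nonpositive at $y=1/\alpha^2$. By compactness, the supremum is attained. A maximizing triple has $0<\rho<1$ and remains admissible when $\alpha$ is lowered. Its ratio then increases strictly, by (G3).

(iii) Take a triple admissible for 2, and let $t:=t(2x)\ge s:=t(2y)>0$. If $\rho t\ge s$, then $\Pr[g'\ge s\mid g\ge t]\ge1/2$, and so $\Gamma_\rho(2x,2y)\ge x\ge z$.

Otherwise, every $r\in[0,\rho]$ satisfies $0\le(s-rt)/\sqrt{1-r^2}\le s$, and hence $\phi_r(t,s)\ge\phi(t)\phi(s)$. Put $j(u):=\phi(t(2u))/\sqrt u$. By (G1) and (2),

$$\Gamma_\rho(2x,2y)\ge4xy+\rho\,\phi(t)\phi(s)\ge4xy+(z-xy)\,j(x)j(y).$$

Suppose that $j\ge j_0$ on $[x,1/4]$, where $0\le j_0\le1$. Since $z\le x\le y$, the numerator in (3) is then at most $(1-j_0^2)\,x(1-x)-3x^2$. If the ratio in (3) is positive, it is thus at most $(1-j_0^2)x-3x^2$.

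The function $\phi(r)^2/\Pr[g\ge r]$ is log-concave in $r$, because the normal hazard rate has derivative below 1. So $j$ attains its minimum over any interval at an endpoint. To three places, its values at $0.02$, $0.03$, $0.05$ and $0.25$ are $0.609$, $0.688$, $0.785$ and $0.798$. This gives the following bounds.

| Range of $x$ | $(0,0.02]$ | $[0.02,0.03]$ | $[0.03,0.05]$ | $[0.05,0.25)$ |
|---|---|---|---|---|
| $j_0$ | $0$ | $0.60$ | $0.68$ | $0.78$ |
| Bound on $(1-j_0^2)x-3x^2$ | $0.0188$ | $0.0165$ | $0.0194$ | $0.0128$ |

All four bounds are below $0.02$. □

For $\gamma>0$, let $\alpha^*(\gamma)$ be the infimum of all $\alpha$ for which an $(\alpha,1+\gamma)$-approximation algorithm exists. Let $A(\gamma):=\inf\{\alpha\ge2:\varepsilon(\alpha)<\gamma\}$. By Theorem 1, our algorithm achieves delay factor $1+\gamma$ with any budget factor above $A(\gamma)$.

**COROLLARY 1** *Under Assumption 1, every $\gamma>0$ satisfies*

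$$2\le\alpha^*(\gamma)\le A(\gamma)\le\alpha^*(\gamma)+\frac1{\alpha^*(\gamma)}.$$

*In particular, as $\gamma\to0$,*

$$\alpha^*(\gamma)=\frac{1+o(1)}{e\sqrt\gamma\,\ln(1/\gamma)}.$$

**Proof:** The first inequality is the vertex cover bound from the beginning of Section 7, and the second follows from Theorem 1.

If the third failed, some $\alpha>\alpha^*(\gamma)$ would satisfy $\alpha+1/\alpha<A(\gamma)$. Theorem 3(ii) would then give $\varepsilon(\alpha+1/\alpha)>\gamma$. By Theorem 2 there would be no $(\alpha,1+\gamma)$-approximation algorithm, contrary to $\alpha>\alpha^*(\gamma)$.

The asymptotic formula follows by inverting Theorem 3(i). □

## Notes

1. As is customary, we ignore the exponentially small errors made in solving the semidefinite program and in sampling Gaussian variables.
2. Costs and delays are rounded to polynomially many bits. This changes the cost and the delay of every set by $o(1)$.

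## References

1. P. Austrin, S. Benabbas, and K. Georgiou, *Better balance by being biased: A 0.8776-approximation for Max Bisection*, Proceedings of SODA, 2013.
2. B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proceedings of FOCS, 2011.
3. R. Bar-Yehuda, *Using homogeneous weights for approximating the partial cover problem*, Journal of Algorithms **39** (2001).
4. A. De, E. Mossel, and J. Neeman, *Majority is stablest: Discrete and SoS*, Proceedings of STOC, 2013.
5. R. Gandhi and G. Kortsarz, *Edge covering with budget constrains*, arXiv:1311.0713, 2013.
6. H. Gebelein, *Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung*, Zeitschrift für Angewandte Mathematik und Mechanik **21** (1941).
7. S. Ghoshal and E. Lee, *A characterization of approximability for biased CSPs*, Proceedings of STOC, 2022.
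8. S. Ghoshal and E. Lee, *On lifting integrality gaps to SSEH hardness for globally constrained CSPs*, Proceedings of FOCS, 2023.
9. S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, Journal of Computer and System Sciences **74** (2008).
10. S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi, and S. S. Ravi, *Approximation algorithms for certain network improvement problems*, Journal of Combinatorial Optimization **2** (1998).
11. S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi, S. S. Ravi, R. Sundaram, and H.-C. Wirth, *Improving minimum cost spanning trees by upgrading nodes*, Journal of Algorithms **33** (1999).
12. E. Mossel, *Gaussian bounds for noise correlation of functions*, Geometric and Functional Analysis **19** (2010).
13. E. Mossel and J. Neeman, *Robust optimality of Gaussian noise stability*, Journal of the European Mathematical Society **17** (2015).
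14. OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.
15. D. Paik and S. Sahni, *Network upgrading problems*, Networks **26** (1995).
16. P. Raghavendra and D. Steurer, *Graph expansion and the unique games conjecture*, Proceedings of STOC, 2010.
17. P. Raghavendra, D. Steurer, and M. Tulsiani, *Reductions between expansion problems*, Proceedings of CCC, 2012.
18. P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proceedings of SODA, 2012.
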